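# The Exact Agreement Exponent for Correlation Distillation from Dice

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-interactive correlation distillation, $k$ players see independent noisy copies of one random string and try to output the same uniform symbol without communicating. For strings of coin flips, the best agreement probability is $k^{-(\rho^{-2}-1)+o(1)}$, where $\rho$ is the correlation. For rolls of an $m$-sided die, Mossel, Oleszkiewicz and Sen proved polynomial upper and lower bounds and asked for the exact exponent, noting that it might depend on $m$. We solve this problem for every $m\ge3$ and every $\rho\in(0,1)$. We treat a protocol as a detector with a reject option, which keeps a prediction only if it is very stable under resampling, and we determine how often such a detector can accept. The exponent is given by an inequality in one real variable, and it is strictly decreasing in $m$. We also find the second-order term, which determines the agreement probability up to a power of $\log k$. Thresholding the number of occurrences of a single face attains this rate, whereas plurality loses a power of $k$.

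## 1 Introduction

Correlation distillation is the task of extracting a common random value from correlated observations. In the version of Mossel and O'Donnell [3], a source broadcasts a random string, and each of $k$ players receives a copy corrupted by independent noise. Every player must output a uniformly distributed symbol. The players succeed if all outputs coincide.

The string may be arbitrarily long, so one might expect the players to overcome the noise. They cannot. For coins, Mossel, O'Donnell, Regev, Steif and Sudakov [4] proved that the best success probability is $k^{-\nu+o(1)}$ with $\nu=\rho^{-2}-1$, and that majority attains this exponent. For dice, Mossel, Oleszkiewicz and Sen [5, Theorem 1.16] placed the probability between two powers of $k$, using plurality for the lower bound. They posed the exact exponent as an open problem [5, Section 11]. To our knowledge it has not been determined for any $m\geq3$.

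The problem has a parallel in learning to reject. Perini and Davis [1] let an anomaly detector keep a prediction only if it survives a perturbation of the data with probability about $1-e^{-T}$ or more. For a detector that thresholds a score at a quantile, they use binomial tail bounds to control how many predictions pass this test. Agreement among $k$ players is essentially the same test with $T=\log k$, because each player holds one perturbation of the source string. In these terms, we ask two questions: how often can a quantile detector pass the test, and can any other rule pass it more often?

We answer both and make three contributions. First, we solve the underlying one-letter extremal problem, which gives an exponent $\gamma_m$ with $\nu>\gamma_3>\gamma_4>\cdots$. Second, we prove matching bounds on the acceptance rate of a detector, where the upper bound holds for every string length. It follows that the optimal agreement probability is

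$$
M(k)=k^{-\gamma_m}\,e^{-\beta_m\sqrt{\log k}}\,(\log k)^{O(1)}
$$

for an explicit $\beta_m>0$. Third, we show that plurality has a strictly worse exponent, whatever the string length.

## 2 Preliminaries and notation

We describe the distillation problem, the stability test, and the functional that connects them.

**Correlation distillation.** Fix $m\ge3$ and $\rho\in(0,1)$. Put $w=1/m$ and $\nu=\rho^{-2}-1$. Let $\pi$ be the uniform law on $\Omega=\{1,\dots,m\}$. The noise keeps a symbol with probability $\rho$ and resamples it otherwise:

$$
K(x,y)=\rho\,\mathbf 1\{x=y\}+(1-\rho)w,\qquad Kg=\rho g+(1-\rho)\mathbb E_\pi g .
$$

Let $X$ be uniform on $\Omega^n$. A *noisy copy* $Y$ is obtained by applying $K$ independently to each coordinate. Player $i$ outputs $F_i(Y^i)$, where $Y^1,\dots,Y^k$ are conditionally independent noisy copies. Each $F_i\colon\Omega^n\to\Omega$ must be *balanced*, meaning that it takes every value with probability $w$. We write $M(k)$ for the supremum, over $n$ and $F_1,\dots,F_k$, of the probability that all outputs agree.

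**Stability-based rejection.** We view a set $A\subseteq\Omega^n$ as a detector that flags the strings in $A$. Its *contamination* is $\pi^n(A)$, and the *stability* of the flag at $x$ is

$$
S_A(x)=\mathbb P(Y\in A\mid X=x).
$$

The flag is *accepted at level $T$* if $S_A(x)\ge1-e^{-T}$. This adapts the rule of [1], with partial resampling in place of the Bayesian bootstrap estimate of [2].

**The one-letter functional.** For $r>0$ and $g\colon\Omega\to(0,\infty)$, let

$$
\Lambda_r(g)=r\,\mathbb E\log g+\log\mathbb E\,\big(\rho g+(1-\rho)\mathbb Eg\big)^{-r}.
$$

The inequality $\Lambda_r(g)\le0$ is the reverse hypercontractive inequality $\|Kg\|_{-r}\ge\|g\|_0$. The formula makes sense for any positive random variable with finitely many values, and it is unchanged by scaling $g$. For nonconstant $g$, the ratio $\Lambda_r(g)/r$ is continuous and strictly increasing in $r$, by monotonicity of $L^r$ norms.

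We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Unless stated otherwise, positive constants $c,C$ and those in $O(\cdot)$ depend only on $m$, $\rho$ and the contamination bound $\alpha$ used below. They never depend on $n$, $T$ or $k$.

## 3 Methodology

Our task is the following.

***Given:*** a die with $m\ge3$ faces, a correlation $\rho$, and a large number $k$ of players;

***Do:*** determine $M(k)$ and find a protocol that attains it, up to a power of $\log k$.

We first identify the exponent by analyzing a single roll (Sec. 3.1). We then show that a quantile detector has essentially the largest possible acceptance rate (Sec. 3.2). Finally, we convert acceptance into agreement (Sec. 3.3).

### 3.1 Finding the Exponent through a One-Letter Analysis

Suppose $g$ equals $s$ with probability $p$ and $1$ otherwise. Then $\Lambda_r(g)$ equals

$$
\ell_r(p,s)=rp\log s+\log\big(p\,u_1^{-r}+(1-p)\,u_0^{-r}\big),
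$$

where $u_1=\rho s+(1-\rho)(ps+1-p)$ and $u_0=\rho+(1-\rho)(ps+1-p)$.

**Definition 3.1 (Exponent).** Let $\gamma=\gamma_m$ be the largest $r>0$ such that $\ell_r(1/m,s)\le0$ for all $s\in(0,1)$.

The next theorem says that this one-variable condition controls every function on $\Omega$.

**Theorem 3.2 (Analysis of one roll).** The exponent is well defined, and $2(1-\rho)/\rho\le\gamma<\nu$. Moreover:

1. There is exactly one $s_*\in(0,1)$ with $\ell_\gamma(w,s_*)=0$.
2. Every $g\colon\Omega\to(0,\infty)$ satisfies $\Lambda_\gamma(g)\le0$. Equality holds exactly for the constants and the multiples of $g_1,\dots,g_m$, where $g_j$ equals $s_*$ at $j$ and $1$ elsewhere.
3. At each equality case, the Hessian of $\theta\mapsto\Lambda_\gamma(e^\theta)$ is negative definite modulo constant vectors.

*Proof.* The proof is in Supplement A.1. ∎

**Corollary 3.3.** The exponent has the following properties.

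- **P1.** $\nu>\gamma_3>\gamma_4>\cdots$.
- **P2.** $\lim_{m\to\infty}\gamma_m$ is the largest $r>0$ such that
$$
f_r(t):=r\log t+(1-\rho+\rho t)^{-r}-1-r(1-\rho)(t-1)\le0\quad\text{for all }t\in(0,1).
$$

*Proof.* The proof is at the end of Supplement A.1. ∎

For the rest of the main text, $u_0$ and $u_1$ are evaluated at $(p,s)=(w,s_*)$. Define

$$
q=w\,s_*^{\gamma w}u_1^{-\gamma},\qquad
d_*=q\log\frac qw+(1-q)\log\frac{1-q}{1-w},\qquad
\sigma=\gamma\log\frac1{s_*}\,\sqrt{\frac{w(1-w)}{d_*}} . \tag{1}
$$

Since $\ell_\gamma(w,s_*)=0$, we have $1-q=(1-w)s_*^{\gamma w}u_0^{-\gamma}$. As $u_1<u_0$, it follows that $w<q<1$ and

$$
d_*/\gamma=w\log s_*-q\log u_1-(1-q)\log u_0 . \tag{2}
$$

### 3.2 Attaining and Bounding the Acceptance Rate

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha)$. We first analyze one quantile detector with contamination at most $\alpha$ (Theorem 3.5). We then show that no other detector does substantially better (Theorem 3.8).

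**Definition 3.4 (Acceptance rate).** The acceptance rate of $A\subseteq\Omega^n$ at level $T$ is $\mathcal A(A,T)=\mathbb P\big(S_A(X)\ge1-e^{-T}\big)$.

Let the score $N(y)$ be the number of coordinates of $y$ equal to $1$. Let $\lambda_n$ be the least integer with $\pi^n(N>\lambda_n)\le\alpha$, and put $A_n=\{N>\lambda_n\}$.

**Theorem 3.5 (Acceptance rate of the quantile detector).** For all large $T$ there is $n=(\gamma/d_*+o(1))T$ such that

$$
\mathcal A(A_n,T)\ge c\,T^{-1/2}\exp\big(-\gamma T-z\sigma\sqrt{\gamma T}\big).
$$

*Proof.* The Berry–Esseen theorem gives $\lambda_n=nw+z\sqrt{nw(1-w)}+O(1)$. Suppose $N(x)=\lfloor nq\rfloor$. Apply Markov's inequality to $s_*^{N(Y)}$ and use (1) and (2):

$$
1-S_{A_n}(x)\le s_*^{-\lambda_n}u_1^{N(x)}u_0^{\,n-N(x)}
=\exp\Big(-\frac{nd_*-z\sigma\sqrt{nd_*}}{\gamma}+O(1)\Big).
$$

Let $n$ be the least integer with $nd_*\ge\gamma T+z\sigma\sqrt{\gamma T}+C$. If $C$ is large enough, the right side is at most $e^{-T}$ for all large $T$, so every such $x$ is accepted. By Stirling's formula, $\mathbb P(N(X)=\lfloor nq\rfloor)\ge c\,n^{-1/2}e^{-nd_*}$. ∎

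For the upper bound, we tilt the noise so that it turns a random accepted string into an exactly uniform string. A uniform string is flagged with probability at most $\alpha$, so the tilt must have a large likelihood ratio. We will show that this forces the accepted set to be small.

For a probability vector $Q$ on $\Omega$, let $d(Q)=\mathrm{KL}(Q\|\pi)$ and

$$
\kappa(Q)=\max_{\theta:\ \mathbb E_\pi\theta=0}\ \big(-\mathbb E_Q\log Ke^\theta\big). \tag{3}
$$

Let $Q^{(j)}$ give mass $q$ to $j$ and equal masses to the other symbols. Put $\mathcal Q=\{\pi,Q^{(1)},\dots,Q^{(m)}\}$.

**Lemma 3.6 (Tilted noise).**

(a) The maximizer $\theta_Q$ in (3) is unique and depends smoothly on $Q$. Let $W_Q(y|x)=K(x,y)e^{\theta_Q(y)}/Ke^{\theta_Q}(x)$. If $X\sim Q$ and $Y\sim W_Q(\cdot|X)$, then $Y$ is uniform.

(b) The deficit $\Delta(Q)=d(Q)-\gamma\kappa(Q)$ vanishes on $\mathcal Q$ and satisfies $\Delta(Q)\ge c\operatorname{dist}(Q,\mathcal Q)^2$. Also $\theta_\pi=0$ and $\theta_{Q^{(j)}}=\log g_j-\mathbb E_\pi\log g_j$.

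(c) With $(X,Y)$ as in (a), put $\xi=\log(mQ(X))$ and $\zeta=\gamma\log\frac{W_Q(Y|X)}{K(X,Y)}-\xi$. There is a constant $C_0$ such that, for every $Q$, with $d=d(Q)$ and $\Delta=\Delta(Q)$,

$$
\begin{gathered}
\mathbb E\xi=d\ge0,\qquad \mathbb E\zeta=-\Delta\le0,\qquad \xi\le C_0,\\
\mathbb E(|\xi|+|\zeta|)^j\le C_0d\quad(2\le j\le5),\qquad |\mathbb E\zeta^2-\sigma^2d|\le C_0\sqrt{d\Delta}.
\end{gathered}\tag{4}
$$

The last condition says that the second moment of $\zeta$ can differ from $\sigma^2d$ only at the price of a negative drift. This is enough for a one-sided normal approximation in which the number of steps plays no role.

**Lemma 3.7 (One-sided normal approximation).** Let $(\xi_i,\zeta_i)_{i\le n}$ be adapted to a filtration $(\mathcal F_i)$ on a finite probability space. Suppose each pair satisfies (4) conditionally on $\mathcal F_{i-1}$, with $d$ and $\Delta$ allowed to depend on the past. Suppose also that, for a number $D\ge2$, all partial sums of the $\xi_i$ are at most $D$, and $\sum_{i\le n}\xi_i=D$. Then there is $C=C(C_0,\sigma)$ such that, for every real $y$,

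$$
\mathbb P\Big(\sum_{i\le n}\zeta_i\le\sigma y\sqrt D+C\log D\Big)\ge\Phi(y)-\frac C{\sqrt D}.
$$

These lemmas are proved in Supplements A.2 and A.3.

**Theorem 3.8 (Acceptance rate upper bound).** For every $n$, every $A\subseteq\Omega^n$ with $\pi^n(A)\le\alpha$, and every $T\ge2$,

$$
\mathcal A(A,T)\le T^{C}\exp\big(-\gamma T-z\sigma\sqrt{\gamma T}\big).
$$

*Proof.* We may assume that $T$ is large and that the set $G$ of accepted strings is nonempty. Put $D=-\log\pi^n(G)$. We only use that every string in $G$ is accepted. Replacing $A$ by $A\times\Omega^j$ and $G$ by $G\times\{1\}^j$ adds $j\log m$ to $D$. Thus, at the cost of a constant factor, we may assume that $D$ exceeds any given constant.

Define a law $\mathbb Q$ as follows. Draw $X$ uniformly from $G$, and let $Q_i$ be the conditional law of $X_i$ given $X_{<i}$. Given $X$, draw the $Y_i$ independently from $W_{Q_i}(\cdot|X_i)$. Let $\mathcal F_i$ be generated by $X_{\le i}$ and $Y_{\le i}$.

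The variables $Y_{<i}$ depend on $X$ only through $X_{<i}$, so $X_i$ has law $Q_i$ given $\mathcal F_{i-1}$. By Lemma 3.6(a), $Y_i$ is uniform given $\mathcal F_{i-1}$. Hence $Y$ is uniform on $\Omega^n$ under $\mathbb Q$.

Form $\xi_i$ and $\zeta_i$ from $(Q_i,X_i,Y_i)$ as in Lemma 3.6(c). Bayes' rule gives

$$
\sum_{j\le i}\xi_j=\log\frac{\pi^n(G\mid X_{\le i})}{\pi^n(G)}\le D,
$$

with equality at $i=n$. So Lemma 3.7 applies. The log-likelihood ratio $L=\log\frac{\mathbb Q(Y|X)}{\mathbb P(Y|X)}$ satisfies $\gamma L=D+\sum_i\zeta_i$. For every real $l$,

$$
\mathbb Q(L\le l)\le\mathbb Q(Y\in A)+\mathbb Q(Y\notin A,\ L\le l)
\le\alpha+e^l\,\mathbb E_{\mathbb Q}[1-S_A(X)]\le\alpha+e^{l-T}. \tag{5}
$$

With $C$ from Lemma 3.7, choose $y$ so that $\Phi(y)=\alpha+(C+1)/\sqrt D$. Then $y=-z+O(D^{-1/2})$. Take $\gamma l=D+\sigma y\sqrt D+C\log D$. The lemma and (5) give $e^{l-T}\ge D^{-1/2}$, and hence

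$$
\gamma T\le D-z\sigma\sqrt D+O(\log D).
$$

If $D\ge2\gamma T$, the theorem is immediate. Otherwise $(\sqrt D-z\sigma/2)^2\ge\gamma T-O(\log T)$. For large $T$, this yields $D\ge\gamma T+z\sigma\sqrt{\gamma T}-O(\log T)$. ∎

### 3.3 Determining the Agreement Probability

Each output value of a balanced function defines a detector with contamination $1/m$. The preceding bounds therefore answer the question of [5].

**Theorem 3.9 (Optimal agreement).** Let $m\ge3$, $\rho\in(0,1)$ and $\beta_m=\sigma\sqrt{\gamma_m}\,\Phi^{-1}(1-1/m)>0$. As $k\to\infty$,

$$
\log M(k)=-\gamma_m\log k-\beta_m\sqrt{\log k}+O(\log\log k).
$$

This rate is attained with $n=O(\log k)$ and the same function for all players.

*Proof.* Take $\alpha=w$. For the lower bound, apply Theorem 3.5 with $T=\log k$. Enlarge $A_n$ to a set of exactly $m^{n-1}$ strings and output $1$ on that set. Split the remaining strings equally among the other outputs. All players then output $1$ with probability at least $(1-1/k)^k\mathcal A(A_n,T)\ge\frac14\mathcal A(A_n,T)$.

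For the upper bound, let $A_{ij}=F_i^{-1}(j)$. By conditional independence and the AM–GM inequality, the agreement probability is

$$
\sum_{j}\mathbb E\prod_{i}S_{A_{ij}}(X)\le m\max_{i,j}\mathbb E\,S_{A_{ij}}(X)^k
\le m\Big(\max_{i,j}\mathcal A(A_{ij},T)+\exp(-ke^{-T})\Big).
$$

Choose $T$ so that $ke^{-T}=(\gamma+1)\log k$. The last exponential equals $k^{-\gamma-1}$. Since $T=\log k-O(\log\log k)$, Theorem 3.8 bounds the other term as required. ∎

## 4 Related work

The detector terminology and the form $1-e^{-T}$ of the stability threshold are adapted from [1, 2], which also analyze a quantile detector through binomial tails. Those papers do not consider distillation or optimize over detectors. The mathematics is closest to **three** other lines of work.

**1) Correlation distillation.** The many-player problem comes from [3], and the closest results are those of [4, 5] described in the introduction. The upper bound in [4] already passes to a level set of $S_A$, so the reduction in Sec. 3.3 is essentially theirs. Chan, Mossel and Neeman [6] study a different problem on large alphabets, in which two players extract many symbols.

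**2) Sharp one-letter inequalities.** Borell [7] proved sharp reverse hypercontractivity for a fair coin. The bound $\gamma\ge2(1-\rho)/\rho$ follows from [5, Theorem 1.12], and we include a short proof for completeness. Two-valued extremizers are familiar from log-Sobolev inequalities [8, 9] and from Wolff's work on forward hypercontractivity [10]. Cao et al. [11] recently found the optimal forward constants on three points. Theorem 3.2 concerns the reverse inequality, and it includes the uniqueness and nondegeneracy needed for the second-order term.

**3) Information-theoretic converses.** Kamath [12] and Beigi and Nair [13] characterize reverse hypercontractivity through relative entropy. The inequality $\Delta\ge0$ in Lemma 3.6 is an instance of that duality. Yu [14] gives sharp variational formulas for small-set expansion at the exponential scale. Our contribution relative to these works is to solve the variational problem for dice and to obtain the exact next term uniformly in $n$. The sequential coupling goes back to Marton [15], and (5) is the standard change of measure in second-order hypothesis testing [16]. Liu, van Handel and Verdú [17] derive converses with square-root error terms from reverse hypercontractivity. Lemma 3.7 uses Lindeberg's method, as do martingale Berry–Esseen bounds [18], but it lets drift compensate for fluctuations in the variance.

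## 5 Comparison with the Baselines

The earlier results suggest two questions, which we answer by proof.

- **Q1.** Does plurality attain the optimal exponent, as majority does for coins?
- **Q2.** How far can $\gamma_m$ be from the coin exponent $\nu$?

**Q1: The quantile detector against plurality.** A plurality rule outputs a most frequent symbol, with arbitrary tie-breaking.

**Theorem 5.1.** There is $\eta>0$ such that, for every $n$, players using plurality rules agree with probability at most $Ck^{-\gamma-\eta}$.

*Proof.* Let $\kappa'(Q)\le\kappa(Q)$ be the maximum in (3) restricted to multiples of $h=\mathbf 1_{\{2\}}-\mathbf 1_{\{1\}}$. The unique maximizer $\theta_{Q^{(j)}}$ has no zero coordinate. Since $m\ge3$, it is not a multiple of $h$, so $\kappa'(Q^{(j)})<\kappa(Q^{(j)})$. Lemma 3.6(b) now gives $\gamma\kappa'(Q)<d(Q)$ for all $Q\ne\pi$. Near $\pi$ it gives $\Delta\ge cd$. By compactness, there is $\gamma'>\gamma$ with $\gamma'\kappa'\le d$ everywhere.

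Let $x$ have empirical distribution $Q$, and let $t_Qh$ be the restricted maximizer. As in Lemma 3.6(a), $t_Q$ is smooth and $t_\pi=0$. Hence $t_Q^2\le Cd(Q)$ by Pinsker's inequality.

Given $x$, tilt each coordinate of the noise by $e^{t_Qh}$. By the first-order condition, $H=\sum_ih(Y_i)$ then has mean zero. Its summands are independent and bounded, with variances at least $c$. Under the tilted law, the event $H>0$ therefore has probability at least

$$
\frac{(\mathbb E|H|)^2}{4\,\mathbb EH^2}\ge\frac{(\mathbb EH^2)^2}{4\,\mathbb EH^4}\ge c .
$$

The log-likelihood ratio has mean $n\kappa'(Q)$ and variance at most $Cnd(Q)$. Chebyshev's inequality and a change of measure give, for the original noise,

$$
\mathbb P(H>0\mid X=x)\ge c\exp\big(-nd(Q)/\gamma'-C\sqrt{nd(Q)}\big).
$$

A player with $H>0$ does not output $1$. Fix $\gamma''\in(\gamma,\gamma')$. If $nd(Q)\le\gamma''\log k$, all players output $1$ with conditional probability at most $\exp(-k^{1-\gamma''/\gamma'-o(1)})$.

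For the remaining strings we use Agrawal's bound [19]: the empirical distribution $\hat Q$ of $X$ satisfies $\mathbb Ee^{tn\,d(\hat Q)}\le(1-t)^{-(m-1)}$ for $0\le t<1$. Choose $t$ with $t\gamma''>\gamma$. Then $\mathbb P(nd(\hat Q)>\gamma''\log k)\le Ck^{-t\gamma''}$. The same argument applies to each of the $m$ outputs. ∎

**Q2: Dice against coins.** At small correlation, the ratio of the two exponents has a closed form.

**Theorem 5.2.** For fixed $m\ge3$,

$$
\lim_{\rho\to0}\frac{\gamma_m}{\nu}=\frac{2(m-1)\log(m-1)}{m(m-2)}.
$$

*Proof.* Here constants depend only on $m$. The objective in (3) vanishes at $0$, and its derivative there is $\theta\mapsto-\rho\,\mathbb E_\pi[(mQ-1)\theta]$. For $|\theta|\le1$, its Hessian in a mean-zero direction $h$ is $-(1+O(\rho+|\theta|))\mathbb E_\pi h^2$. By concavity $\theta_Q=O(\rho)$, and uniformly in $Q$,

$$
\kappa(Q)=\tfrac12\rho^2(1+O(\rho))\,\mathbb E_\pi(mQ-1)^2 .
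$$

By Lemma 3.6(b), $\gamma$ is the minimum of $d/\kappa$ over the vectors with mass $p\in(w,1)$ at $1$ and equal masses elsewhere. For these vectors, $\mathbb E_\pi(mQ-1)^2=(p-w)^2/(w(1-w))$. Hoeffding [20, proof of Theorem 1] showed that, for $w<1/2$,

$$
\min_{w<p<1}\frac{p\log\frac pw+(1-p)\log\frac{1-p}{1-w}}{(p-w)^2}=\frac{\log\frac{1-w}{w}}{1-2w}.
$$

Substitute $w=1/m$ and use $\rho^2\nu\to1$. ∎

The limit is about $0.67$ for an ordinary die, and it tends to zero as $m$ grows.

## 6 Conclusion and Limitations

We determined the agreement exponent for correlation distillation from dice by treating unanimity as a stability test. The exponent depends on the number of faces and is always smaller than the exponent for coins. A quantile detector that counts one face is optimal up to a power of $\log k$, while plurality is polynomially worse.

**Limitations.** We do not determine the power of $\log k$ in Theorem 3.9. The error terms are not uniform in $m$ or $\rho$, and $\gamma_m$ is given by a one-variable condition rather than an elementary formula. We treat only fair dice with resampling noise.

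## Supplement

We give the proofs deferred from Section 3.

## A Theoretical Results

### A.1 Analysis of one roll

For $r,t>0$, put

$$
U(t)=(1-\rho+\rho t)^{-r},\qquad J(t)=t^2(1-\rho+\rho t)^{-r-2},\qquad r_0=\frac{2(1-\rho)}\rho .
$$

If $\mathbb Eg=1$, then $\Lambda_r(g)=r\,\mathbb E\log g+\log\mathbb EU(g)$. Differentiation gives

$$
U''(t)=\frac{r(r+1)\rho^2J(t)}{t^2},\qquad(\log J)'(t)=\frac{\rho\,(r_0-rt)}{t(1-\rho+\rho t)} .
$$

Thus $U$ is strictly convex, and $J$ strictly increases up to $r_0/r$ and strictly decreases afterwards. In particular,

$$
r\ge r_0\ \Longrightarrow\ J\le J(1)=1\ \text{ on }[1,\infty). \tag{6}
$$

We first reduce to random variables with two values.

**Lemma A.1.** Let $g>0$ take finitely many values, at least three of them. Suppose its smallest and largest values each have probability at least $w$. Then there is a two-valued $g'>0$, with both probabilities at least $w$, such that $\Lambda_r(g')>\Lambda_r(g)$.

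*Proof.* Normalize $\mathbb Eg=1$. Let $t_1<t_2<t_3$ be the three smallest values, with masses $p_1,p_2,p_3$. Write $P(t)=(t,U(t))$. The weighted mean of $P(t_1),P(t_2),P(t_3)$ is interior to their triangle. By strict convexity, it lies on a chord from $P(t_1)$ to $P(b)$ with $b\in(t_2,t_3)$. It also lies on a chord from $P(a)$ to $P(t_3)$ with $a\in(t_1,t_2)$. We can therefore replace the three atoms by atoms at $\{t_1,b\}$, or at $\{a,t_3\}$, while preserving the total mass, $\mathbb Eg$ and $\mathbb EU(g)$.

*Both replacements preserve the mass condition.* Let $F$ and $\tilde F$ be the old and new distribution functions. Integration by parts gives $\int(\tilde F-F)=\int(\tilde F-F)U'=0$. Since $U'$ is strictly increasing, $\tilde F-F$ must change sign at least twice. Let $p'$ be the mass of the lower new atom. In the two cases, the successive values of $\tilde F-F$ are

$$
(p'-p_1,\ p'-p_1-p_2,\ p_3)\qquad\text{and}\qquad(-p_1,\ p'-p_1,\ p'-p_1-p_2).
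$$

Either way, $p_1<p'<p_1+p_2$. So the lower new atom has mass above $p_1$, and the upper one has mass above $p_3$.

*One replacement increases $\mathbb E\log g$.* The three points $P(t_i)$ are affinely independent. We can thus choose $R(t)=\log t-c_0-c_1t-c_2U(t)$ to vanish at $t_1,t_2,t_3$. The two replacements change $\mathbb E\log g$ by positive multiples of $R(b)$ and $R(a)$, respectively.

Suppose both are nonpositive. Applying the mean value theorem twice along $t_1<a<t_2<b<t_3$ gives $z_1<z_2<z_3$ with $R''(z_1)\ge0$, $R''(z_2)\le0$ and $R''(z_3)\ge0$. But

$$
t^2R''(t)=-1-c_2\,r(r+1)\rho^2J(t).
$$

So $c_2<0$ and $J(z_2)\le\min\{J(z_1),J(z_3)\}$, which contradicts the shape of $J$.

Hence one replacement strictly increases $\Lambda_r$ and removes a value. Repeat until two values remain. ∎

**Proof of Theorem 3.2.**

*Step 1: bounds on the exponent.* The function $f_r$ of Corollary 3.3 satisfies

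$$
f_r(1)=f_r'(1)=0,\qquad f_r''(t)=rt^{-2}\big((r+1)\rho^2J(t)-1\big). \tag{7}
$$

Since $\log x\le x-1$, we have $\Lambda_r(g)\le\mathbb Ef_r(g)$ whenever $\mathbb Eg=1$. For $r=r_0$, we have $J\le1$ everywhere and $(r_0+1)\rho^2=\rho(2-\rho)<1$. Thus $f_{r_0}\le0$, and $\Lambda_{r_0}\le0$ for every law.

For small $h$ with $\mathbb Eh=0$, Taylor's formula gives

$$
\Lambda_r(1+h)=-\frac r2\big(1-(r+1)\rho^2\big)\mathbb Eh^2+\frac r6\big(2-(r+1)(r+2)\rho^3\big)\mathbb Eh^3+O(\|h\|_\infty^4), \tag{8}
$$

uniformly for bounded $r$. At $r=\nu$, the quadratic term vanishes, and the cubic coefficient is $\frac\nu6(2-\rho-\rho^{-1})<0$. A two-valued $h$ whose lower value has probability $w<1/2$ satisfies $\mathbb Eh^3\le-c\|h\|_\infty^3$. So $\ell_\nu(w,s)>0$ for $s$ slightly below $1$. By continuity and monotonicity of $\Lambda_r/r$, the exponent exists and $r_0\le\gamma<\nu$.

*Step 2: the lower value has probability $w$.* Let $\tilde\gamma$ be the largest $r$ such that $\ell_r\le0$ on $[w,1-w]\times(0,1)$. Then $r_0\le\tilde\gamma\le\gamma<\nu$.

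For $r$ near $\tilde\gamma$ and $p\in[w,1-w]$, the value $\ell_r(p,s)$ is negative when $s\in(0,1)$ is in a fixed neighborhood of $0$ or $1$. Near $1$ this follows from (8). Near $0$ it follows from $u_0,u_1\ge(1-\rho)w$. Letting $r\downarrow\tilde\gamma$, compactness gives a pair $(p,s)$ with $s\in(0,1)$ and $\ell_{\tilde\gamma}(p,s)=0$.

Take any such pair, and set $r=\tilde\gamma$. Scale the corresponding $g$ to have mean one. Its values $a<1<b$ have probabilities $p$ and $1-p$. By Jensen's inequality, $Z=\mathbb EU(g)>1$. Since $(a,b)$ maximizes $\Lambda_r$ subject to $pa+(1-p)b=1$, there is a multiplier $\mu$ such that

$$
\psi(t)=r\log t+U(t)/Z-\mu t
$$

satisfies $\psi'(a)=\psi'(b)=0$. By (6) and $r<\nu$,

$$
\psi''(t)=rt^{-2}\big((r+1)\rho^2J(t)/Z-1\big)<0\qquad(t\ge1). \tag{9}
$$

Hence $\psi(b)\ge\psi(1)$. On the other hand, $\Lambda_r(g)=0$ gives

$$
p\psi(a)+(1-p)\psi(b)-\psi(1)=1-\frac1Z-\log Z<0 .
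$$

It follows that $\psi(a)<\psi(b)$.

Now vary $p$, holding $a$ fixed and adjusting $b$ to keep the mean equal to one. The derivative of $\Lambda_r$ is $\psi(a)-\psi(b)<0$. If $p>w$, a small decrease of $p$ would make $\Lambda_r$ positive, which is impossible. So $p=w$, and strict monotonicity of $\Lambda_r/r$ gives $\tilde\gamma=\gamma$. We have found a zero $s_*\in(0,1)$ of $\ell_\gamma(w,\cdot)$ and shown that

$$
\ell_\gamma(p,s)<0\qquad(w<p\le1-w,\ 0<s<1). \tag{10}
$$

With Lemma A.1, this proves $\Lambda_\gamma\le0$ on $\Omega$. It also shows that a nonconstant equality case has two values and takes the lower one at a single symbol.

*Step 3: uniqueness.* Let $\ell(s)=\ell_\gamma(w,s)$, which is nonpositive for all $s>0$ by Step 2. Up to a positive analytic factor, $\ell'(s)$ equals

$$
w\,u_1^{-\gamma-1}(wu_1-su_1')+(1-w)\,u_0^{-\gamma-1}(wu_0-su_0').
$$

Here $u_0$ and $u_1$ are linearly independent affine functions of $s$. So $wu_1-su_1'$ and $wu_0-su_0'$ are linear combinations of them, and $y=u_0/u_1$ has a nonvanishing derivative. Multiplying by $u_0^{\gamma+1}/u_1$ turns the display into

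$$
c_1+c_2y+c_3y^{\gamma+1}+c_4y^{\gamma+2}.
$$

This expression is not identically zero, because $\ell$ is not constant. By Descartes' rule of signs for real exponents, it has at most three positive zeros, counted with multiplicity.

The function $\ell'$ vanishes at the maxima $s_*$ and $1$, and at a point between them by Rolle's theorem. These are therefore all its zeros, and they are simple. Thus $s_*$ is unique and $\ell''(s_*)<0$. This completes parts 1 and 2.

*Step 4: the Hessian.* At a critical point, definiteness does not depend on the coordinates. At the constants, it follows from (8) and $\gamma<\nu$.

At $g_1$, scaled to $(a,b,\dots,b)$ with mean one, the tangent space modulo scaling splits into two parts. The first varies $s$, and there $\ell''(s_*)<0$. The second consists of the additive perturbations $h$ with $h(1)=0$ and $\mathbb Eh=0$. There the second derivative is $\psi''(b)\mathbb Eh^2$, which is negative for $h\ne0$ by (9). The mixed terms vanish by symmetry under permutations of $\{2,\dots,m\}$. ∎

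**Proof of Corollary 3.3.** Applying (10) with $m+1$ in place of $m$ gives $\ell_{\gamma_{m+1}}(1/m,s)<0$ for all $s\in(0,1)$. Since $\ell_{\gamma_m}(1/m,s_*)=0$, we get $\gamma_{m+1}<\gamma_m$. This proves P1.

For P2, expansion in $1/m$ gives $m\,\ell_r(1/m,t)\to f_r(t)$. So $f_r\le0$ on $(0,1)$ when $r=\lim\gamma_m$, and this limit is at least $r_0$. Conversely, suppose $r\ge r_0$ and $f_r\le0$ on $(0,1)$. Then $f_r''(1)\le0$, so $(r+1)\rho^2\le1$. By (6) and (7), $f_r\le0$ on $[1,\infty)$ as well. Hence $\Lambda_r\le0$ for every law, and $r\le\gamma_m$ for all $m$. ∎

### A.2 Proof of Lemma 3.6

**(a)** Since $Ke^\theta\ge(1-\rho)w\,e^{\max\theta}$, the objective in (3) tends to $-\infty$ as $|\theta|\to\infty$, uniformly in $Q$. Its Hessian is minus an average of covariance matrices of fully supported laws, so it is negative definite on mean-zero vectors. Hence $\theta_Q$ is unique and bounded. It is smooth by the implicit function theorem. The first-order condition is $\sum_xQ(x)W_Q(y|x)=w$ for every $y$.

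**(b)** For mean-zero $\theta$, let $P_\theta$ be the probability vector proportional to $(Ke^\theta)^{-\gamma}$. Direct substitution gives

$$
d(Q)+\gamma\,\mathbb E_Q\log Ke^\theta=\mathrm{KL}(Q\|P_\theta)-\Lambda_\gamma(e^\theta). \tag{11}
$$

The left side has minimum $\Delta(Q)$, attained only at $\theta_Q$. Both $\mathrm{KL}(Q\|P_\theta)$ and $-\Lambda_\gamma(e^\theta)$ are nonnegative.

Let $\Theta$ consist of $0$ and the centered vectors $\log g_j-\mathbb E_\pi\log g_j$. The map $\theta\mapsto P_\theta$ sends these to $\pi$ and $Q^{(j)}$, respectively. For $\theta\in\Theta$ and $Q=P_\theta$, the right side of (11) vanishes. So $\Delta(Q)=0$ and $\theta_Q=\theta$.

By Theorem 3.2, $-\Lambda_\gamma(e^\theta)\ge c\operatorname{dist}(\theta,\Theta)^2$ on a closed ball containing all the $\theta_Q$. On that ball $P_\theta$ is Lipschitz in $\theta$. Pinsker's inequality and (11) now give

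$$
\operatorname{dist}(Q,\mathcal Q)\le|Q-P_{\theta_Q}|+C\operatorname{dist}(\theta_Q,\Theta)\le C\sqrt{\Delta(Q)} .
$$

**(c)** Clearly $\mathbb E\xi=d$ and $\xi\le\log m$. As $Y$ is uniform, $\mathbb E\log(W_Q/K)=\kappa(Q)$, so $\mathbb E\zeta=-\Delta$.

Near $\pi$, both $\xi$ and $\zeta$ are $O(|Q-\pi|)$, while $d$ is comparable to $|Q-\pi|^2$. Away from $\pi$, $d$ is bounded below and the moments are bounded, because $\log(W_Q/K)$ is bounded and $t|\log t|^j$ is bounded on $(0,1]$. This proves the moment bounds.

It remains to bound $e(Q)=\mathbb E\zeta^2-\sigma^2d(Q)$. At $Q=Q^{(j)}$, we have $\Lambda_\gamma(e^{\theta_Q})=0$, so $\xi=-\gamma\log Ke^{\theta_Q}(X)$ and $\zeta=\gamma\theta_Q(Y)$. Thus

$$
\mathbb E\zeta^2=\gamma^2w(1-w)\log^2s_*=\sigma^2d_*,
$$

and $e(Q^{(j)})=0$. There are now three cases.

- Near $Q^{(j)}$, the function $e$ is smooth and $d\ge c$. So $|e|\le C|Q-Q^{(j)}|\le C\sqrt{d\Delta}$.
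- Near $\pi$, we have $|e|\le Cd$ and $d\le C\Delta$.
- Elsewhere, $e$ is bounded, and $d$ and $\Delta$ are bounded below. ∎

### A.3 Proof of Lemma 3.7

After rescaling $\zeta_i$ and changing $C_0$, assume $\sigma=1$. We will choose constants $B_2$, then $B_1$, and finally $\tau_*$, subject to

$$
\tau_*\ge\max\{2,\ 2C_0,\ 4B_1^2,\ 2B_2^2\},\qquad B_2\tau_*^{-1/2}\le\varphi(2)/2 .
$$

In Steps 1 to 3, constants $C$ depend only on $C_0$. Let $h(x)=1/(1+x^2)$, and define

$$
V(v,\tau)=\Phi(x)-B_2\tau^{-1/2}h(x),\qquad x=v/\sqrt\tau,
$$

$$
\tau_i=\tau_*+D-\sum_{j\le i}\xi_j,\qquad v_i=y\sqrt D-\sum_{j\le i}\zeta_j+B_1\log\frac{\tau_0}{\tau_i}.
$$

Then $\tau_i\ge\tau_*$ and $\tau_n=\tau_*$. We show that $\max\{V(v_i,\tau_i),0\}$ is a submartingale. Condition on $\mathcal F_{i-1}$, and write $(v,\tau)$ for the current state. It suffices to treat the case $V(v,\tau)>0$.

*Step 1: monotonicity.* We claim that

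$$
V_v=\tau^{-1/2}\big(\varphi(x)-B_2\tau^{-1/2}h'(x)\big)\ge\frac{\varphi(x)}{2\sqrt\tau}. \tag{12}
$$

For $x\ge0$, use $h'\le0$. For $-2\le x\le0$, use $|h'|\le h\le1$ and the choice of $\tau_*$. For $x<-2$, the assumption $V>0$ gives $\varphi(x)\ge|x|\Phi(x)>2B_2\tau^{-1/2}h(x)\ge2B_2\tau^{-1/2}|h'(x)|$.

*Step 2: expansion of one increment.* The increments of $v$ and $\tau$ are

$$
a=-\zeta-B_1\log(1-\xi/\tau),\qquad b=-\xi .
$$

Since $\xi\le\tau/2$, we have $|a+\zeta|\le2B_1|\xi|/\tau\le|\xi|/\sqrt\tau$. Also $-\log(1-\xi/\tau)\ge\xi/\tau$. By (4),

$$
\mathbb Ea\ge\Delta+\frac{B_1d}\tau,\qquad\mathbb Eb=-d,\qquad
|\mathbb Ea^2-d|\le C\min\Big\{d,\ \sqrt{d\Delta}+\frac d{\sqrt\tau}\Big\}. \tag{13}
$$

For $\tau\ge\max\{1,B_2^2\}$, direct differentiation bounds $|V_{vvv}|$, $|V_{v\tau}|$ and $|V_{\tau\tau}|$ by $C\omega(v,\tau)$, where

$$
\omega(v,\tau)=\tau^{-3/2}h(x)=\frac{\tau^{-1/2}}{\tau+v^2}.
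$$

Every $(v',\tau')$ in the rectangle with corners $(v,\tau)$ and $(v+a,\tau+b)$ satisfies $\tau'\ge\tau/2\ge\max\{1,B_2^2\}$. It also satisfies $\tau+v^2\le2(1+a^2)(\tau'+v'^2)$. So $\omega(v',\tau')\le C(1+a^2)\,\omega(v,\tau)$, and Taylor's formula gives

$$
V(v+a,\tau+b)-V(v,\tau)\ge aV_v+bV_\tau+\tfrac12a^2V_{vv}-C\big(|a|^3+|ab|+b^2\big)(1+a^2)\,\omega .
$$

Take expectations, using $|a|,|b|\le|\xi|+|\zeta|$ and the moment bounds in (4):

$$
\mathbb EV(v+a,\tau+b)-V(v,\tau)\ge V_v\,\mathbb Ea-d\big(V_\tau-\tfrac12V_{vv}\big)+\tfrac12(\mathbb Ea^2-d)V_{vv}-Cd\,\omega . \tag{14}
$$

*Step 3: the drift is nonnegative.* We bound the first three terms on the right of (14). By (12) and (13), the first is at least

$$
\frac{\Delta\varphi}{2\sqrt\tau}+\frac{B_1}2\,d\tau^{-3/2}\varphi .
$$

The function $\Phi(v/\sqrt\tau)$ is annihilated by $\partial_\tau-\frac12\partial_{vv}$. Moreover, $h+xh'=2h^2-h$ and $|h''|\le6h^2$. So the second term equals

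$$
-\frac{B_2}2\,d\tau^{-3/2}(h+xh'+h'')\ \ge\ B_2\,d\tau^{-3/2}\Big(\frac h2-4h^2\Big).
$$

For the third term, $V_{vv}=-x\varphi/\tau-B_2\tau^{-3/2}h''$. The AM–GM inequality gives

$$
C\sqrt{d\Delta}\,\frac{|x|\varphi}\tau\le\frac{\Delta\varphi}{2\sqrt\tau}+\frac{C^2}2\,d\tau^{-3/2}x^2\varphi .
$$

By (13) and $(|x|+x^2)\varphi\le Ch$, the third term is therefore at least

$$
-\frac{\Delta\varphi}{2\sqrt\tau}-Cd\tau^{-3/2}(h+B_2h^2).
$$

The contributions containing $\Delta$ cancel. Hence, for some $C_1$ depending only on $C_0$, the right side of (14) is at least

$$
d\tau^{-3/2}\Big[\frac{B_1}2\varphi(x)+\frac{B_2}2h(x)-C_1B_2h(x)^2-C_1h(x)\Big].
$$

Set $B_2=4C_1$. The bracket is then nonnegative wherever $h(x)\le1/(4C_1)$. The remaining $x$ lie in a bounded interval, on which a large $B_1$ makes the bracket nonnegative. This proves the submartingale property.

*Step 4: conclusion.* From now on, $C$ may depend on $B_1$, $B_2$ and $\tau_*$. Since $\max\{V,0\}\le\Phi(x)$,

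$$
\mathbb E\,\Phi(v_n/\sqrt{\tau_*})\ge V(v_0,\tau_0)\ge\Phi\Big(y\sqrt{\tfrac D{D+\tau_*}}\Big)-\frac{B_2}{\sqrt D}\ge\Phi(y)-\frac C{\sqrt D}.
$$

The last step is uniform in $y$ because $|x|\varphi(x)$ is bounded. Outside the event

$$
\sum_{i\le n}\zeta_i\le y\sqrt D+B_1\log(1+D/\tau_*)+\sqrt{2\tau_*\log D},
$$

we have $\Phi(v_n/\sqrt{\tau_*})\le\Phi(-\sqrt{2\log D})\le1/D$. The event therefore has probability at least $\Phi(y)-C/\sqrt D-1/D$, which proves the lemma. ∎
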